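\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Tight Convergence Bounds For The Decentralized Computation Offloading Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{
\begin{abstract}
Mobile devices that offload computation over a shared wireless channel interfere with one another. Chen modeled their decisions as a game and proved that every sequence of selfish improvements ends in a Nash equilibrium. In this paper, we determine how many improvements are needed. For $N\geq2$ users on one channel, with arbitrary received powers and thresholds, we give a decentralized priority rule that reaches an exact equilibrium from every initial profile within $2N-2$ updates. No order of improvements can guarantee fewer. We then show that the original random backoff mechanism needs $2^{\Omega(N)}$ updates with probability tending to one, on instances with exponentially spread received powers. This matches the upper bound $2^N$ up to the constant in the exponent. For any number of identical channels, a related priority rule converges within $N(N+1)/2$ updates when all users start with local computing. The earlier quadratic bound for this game required integer parameters and grew with their magnitude.
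\end{abstract}
}

\maketitle
\allowdisplaybreaks

\section{Introduction}

A mobile device can save time and energy by sending a demanding task to the cloud. The saving depends on the uplink rate, which falls as more devices transmit. The users therefore have to settle who offloads before the tasks are executed, and the time spent on this adds to the delay of every task.

Chen \cite{chen} formulated this problem as the decentralized computation offloading game. The main theorem of that paper states that the game has a potential function, and hence a Nash equilibrium and the finite improvement property. The accompanying mechanism lets one randomly chosen user improve in each decision slot. In simulations the number of slots grew linearly with the number of users $N$, but the theorem guarantees only that it is finite.

Chen, Jiao, Li and Fu \cite{cjlf} extended the game to several channels and proved a quantitative bound. If the received powers $w_n$ are positive integers and the interference thresholds $L_n$ are nonnegative integers, the number of updates is at most
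\begin{equation}
\frac{w_{\max}^{2}}{2w_{\min}}N^{2}+\frac{w_{\max}L_{\max}}{w_{\min}}N.\label{eq:old}
\end{equation}
This is the best bound we know of for heterogeneous powers. It can be exponential in the length of the input, so it leaves open whether the number of slots can be bounded by a polynomial in $N$ alone.

We show that the answer depends on how the updating user is selected. Our contributions are the following.
\begin{itemize}
\item \emph{Optimal linear improvement paths}: In the single-channel game, we define a priority rule under which every user updates at most twice, whatever the parameters and the initial profile. For $N\geq2$ an equilibrium is reached within $2N-2$ updates. On some instances every improvement path to an equilibrium has exactly this length.
\item \emph{Decentralized mechanisms with parameter-free guarantees}: We realize the rule by backoff timers that each user sets from its own parameters. For the game of \cite{cjlf} with any number of identical channels, started from local computing as in \cite{cjlf}, a related rule replaces (\ref{eq:old}) by $N(N+1)/2$.
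\item \emph{Exponential lower bound for random contention}: We construct single-channel instances, with exponentially spread powers, on which the mechanism of \cite{chen} makes $2^{\Omega(N)}$ updates from its own initial profile with probability $1-o(1)$. The same holds for every contention scheme in which the contenders' winning probabilities are within a constant factor of one another.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} recalls the model. Section \ref{sec:game} studies improvement paths, Section \ref{sec:mech} presents and compares the mechanisms, and Section \ref{sec:conc} concludes. The proofs are collected in Section \ref{sec:app}.

\section{Related Work}\label{sec:related}

Polynomial bounds are known for offloading and spectrum sharing games in which all users cause the same congestion. For equal received powers, Chen in \cite{chen} constructed an equilibrium by admitting users in decreasing order of threshold. Our rule for admitting users is a weighted form of that idea. Southwell \emph{et al.} in \cite{southwell} obtained a quadratic convergence bound for unweighted threshold games. Jo\v{s}ilo and D\'an in \cite{josilo} computed equilibria in polynomial time when access points divide their bandwidth equally. These results rest on counting users and do not cover heterogeneous powers.

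The offloading game is also a weighted congestion game with player-specific costs. Milchtaich in \cite{milchtaich} proved the finite improvement property for such games with two strategies, and Mavronicolas \emph{et al.} in \cite{mavronicolas} gave a potential for linear costs with player-specific constants. For identical machines without player-specific costs, Even-Dar \emph{et al.} in \cite{evendar} showed that each job moves at most once if the heaviest improving job always makes a best response. We use their argument as one step of our multi-channel result. In the same setting, Goldberg in \cite{goldberg} showed that randomized local search converges rapidly. Siialov \emph{et al.} in \cite{siialov} recently obtained an $N^2$ bound for a different class of two-resource games, starting with all players on one resource.

On the negative side, Ackermann and R\"oglin in \cite{ackermann} conjectured that random best responses need superpolynomial time in unweighted player-specific games with many resources. Matou\v{s}ek and Szab\'o in \cite{matousek} proved a lower bound of $\exp(\Omega(N^{1/3}))$ for random improving steps on abstract cubes. Kaznatcheev and Volgering in \cite{kaznatcheev} gave sparse valued constraint problems in which all ascents from a given start are exponentially long. These constructions do not apply to the offloading game, where the users interact through a single sum and, as we prove, a short improvement path is always available.

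\section{System Model}\label{sec:model}

We use the model of \cite{chen}. Each user in $\mathcal{N}=\{1,\dots,N\}$ has one task and can reach the cloud through a common base-station. There is one channel, except where we state otherwise.

\subsection{Communication Model}

User $n$ either offloads ($a_n=1$) or computes locally ($a_n=0$). It has transmission power $P_n$ and channel gain $H_n$, and we call its received power $w_n=P_nH_n>0$ its \emph{weight}. Under a profile $\boldsymbol{a}$ its interference is $\mu_n=\sum_{i\neq n}w_ia_i$, and its uplink rate is
\[
R_n(\boldsymbol{a})=W\log_2\left(1+\frac{w_n}{\omega_n+\mu_n}\right),
\]
where $W>0$ is the bandwidth and $\omega_n>0$ is the background interference power.

\subsection{Computation Model}

The task of user $n$ has $B_n>0$ input bits and needs $D_n$ CPU cycles. Let $F_n^l$ and $F_n^c$ be the local and cloud CPU speeds, and let $\nu_n$ be the local energy per cycle. The user values time and energy with coefficients $\gamma_n^T,\gamma_n^E\geq0$, not both zero. The overheads of local and cloud computing are
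\[
Z_n^l=\gamma_n^T\frac{D_n}{F_n^l}+\gamma_n^E\nu_nD_n,\qquad
Z_n^c(\boldsymbol{a})=\frac{A_n}{R_n(\boldsymbol{a})}+\gamma_n^T\frac{D_n}{F_n^c},
\]
where $A_n=(\gamma_n^T+\gamma_n^EP_n)B_n>0$.

\section{Decentralized Computation Offloading Game}\label{sec:game}

\subsection{Game Formulation}

User $n$ pays $Z_n^l$ if $a_n=0$ and $Z_n^c(\boldsymbol{a})$ if $a_n=1$. An \emph{update} is a change of one user's decision that strictly lowers that user's cost. It is a \emph{join} if the user starts to offload, and a \emph{leave} otherwise. An \emph{improvement path} is a sequence of updates, one per slot. A \emph{Nash equilibrium} is a profile at which no update is possible. We write $\boldsymbol{0}$ and $\boldsymbol{1}$ for the profiles in which nobody and everybody offloads.

Put $C_n=Z_n^l-\gamma_n^TD_n/F_n^c$. The \emph{threshold} of user $n$ is
\[
L_n=\frac{w_n}{2^{A_n/(WC_n)}-1}-\omega_n
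\]
if $C_n>0$, and $L_n=-\omega_n$ otherwise. We define the \emph{load} and the \emph{upper threshold} by
\[
X=\sum_{n\in\mathcal{N}}w_na_n,\qquad U_n=L_n+w_n.
\]
The first part of the next lemma restates \cite[Lemma 1]{chen}.

\begin{lem}\label{lem:threshold}
A local user $n$ can join if and only if $X<L_n$, and the load after the join is less than $U_n$. An offloading user $n$ can leave if and only if $X>U_n$, and the load after the leave is greater than $L_n$. Every choice of positive weights and real thresholds arises from some parameters of the model.
\end{lem}

The proof is in Section \ref{pf:threshold}. By \cite[Theorem 2]{chen}, some function of the profile decreases strictly at every update. No profile can therefore repeat, and every improvement path has fewer than $2^N$ updates.

\subsection{Game Property}

By Lemma \ref{lem:threshold}, each user is described by an interval $[L_n,U_n]$. Our rule ranks joining users by the right end of this interval and leaving users by the left end.

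\begin{defn}\label{def:priority}
A \emph{priority update} is either a join by a user with the largest $U_n$ among the users who can join, or a leave by a user with the smallest $L_n$ among the users who can leave. A \emph{priority path} is an improvement path of priority updates.
\end{defn}

Ties may be broken arbitrarily, and so may the choice between a join and a leave. A priority update exists at every profile that is not a Nash equilibrium. To bound the length of a priority path, we look for intervals from which the load cannot escape.

\begin{lem}\label{lem:trap}
Suppose that at some profile $\alpha\leq X\leq\beta$, and
\begin{enumerate}
\item every local user $n$ has $L_n\leq\alpha$ or $U_n\leq\beta$;
\item every offloading user $n$ has $L_n\geq\alpha$ or $U_n\geq\beta$.
\end{enumerate}
Then the load stays in $[\alpha,\beta]$ along every improvement path from this profile.
\end{lem}

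The proof is in Section \ref{pf:trap}. On a priority path, such an interval appears whenever a user reverses its decision. Let $X(t)$ be the load at the beginning of slot $t$.

\begin{lem}\label{lem:reverse}
Suppose that, on a priority path, user $i$ joins in slot $t_1$ and makes its next update in slot $t_2$. Then $L_i\leq X(t)\leq X(t_2)$ for all $t>t_2$. In particular, user $i$ never updates again.
\end{lem}

The proof is in Section \ref{pf:reverse}. This leads to our strengthening of the finite improvement property.

\begin{thm}\label{thm:main}
Consider the single-channel game with $N\geq2$ users, arbitrary positive weights and arbitrary real thresholds. On every priority path, from every initial profile, each user updates at most twice and there are at most $2N-2$ updates in total. If the initial profile is $\boldsymbol{0}$ or $\boldsymbol{1}$, each user updates at most once. Every maximal priority path ends in a Nash equilibrium.
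\end{thm}

The proof is in Section \ref{pf:main} and does not use a potential function. As an example, take three users with weights $(1,2,4)$ and thresholds $(3,\frac12,\frac32)$, starting from $(0,1,0)$. User $1$ joins, user $2$ leaves, user $3$ joins, and user $1$ leaves. Each of these four updates is forced. The example extends to every $N$.

\begin{thm}\label{thm:tight}
For every $N\geq2$ there are a single-channel game with $N$ users and an initial profile from which every improvement path to a Nash equilibrium has exactly $2N-2$ updates.
\end{thm}

The proof is in Section \ref{pf:tight}. Thus even a central scheduler of updates that knows all the parameters has no better worst-case guarantee than the priority rule.

\section{Decentralized Computation Offloading Mechanism}\label{sec:mech}

\subsection{Mechanism Design}

\subsubsection{Single Channel Case}

We keep the slot structure of \cite{chen} and change the backoff times. Fix a contention window $\tau^*$ and a strictly increasing function $\varphi:\mathbb{R}\to(0,1)$. Each slot has two parts.
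\begin{itemize}
\item \textbf{Interference Measurement}: User $n$ obtains $\mu_n$ and compares it with $L_n$ to learn whether it can update.
\item \textbf{Priority Contention}: If it can, it waits for the time
\begin{equation}
\tau_n=\begin{cases}
\tau^*\varphi(L_n)/2, & \mbox{if }a_n=1,\\
\tau^*\left(1-\varphi(U_n)/2\right), & \mbox{if }a_n=0.
\end{cases}\label{eq:timer}
\end{equation}
The user whose timer expires first announces its update, and the others keep their decisions.
\end{itemize}
As in \cite{chen}, we assume that distinct backoff times can be told apart. Equal times are resolved in any way that yields one winner, for example by a further random backoff. The procedure is summarized in Algorithm \ref{alg:priority}.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State Each user $n$ starts with an arbitrary $a_n\in\{0,1\}$.
\Repeat{ in each slot, for all users $n$ in parallel:}
\State \textbf{obtain} $\mu_n$.
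\If{($a_n=0$, $\mu_n<L_n$) or ($a_n=1$, $\mu_n>L_n$)}
\State \textbf{contend} with the backoff time (\ref{eq:timer}).
\If{user $n$ wins}
\State \textbf{set} $a_n=1-a_n$ and announce the update.
\EndIf
\EndIf
\Until{a slot passes without an announcement}
\end{algorithmic}
\caption{\label{alg:priority}Offloading mechanism with priority contention}
\end{algorithm}

The winner of each slot makes a priority update, so Theorem \ref{thm:main} gives the following guarantee.

\begin{cor}\label{cor:alg}
For $N\geq2$, Algorithm \ref{alg:priority} reaches a Nash equilibrium within $2N-2$ updates from any profile, and within $N$ updates from the profile $\boldsymbol{1}$ used in \cite{chen}.
\end{cor}

Since the initial profile is arbitrary, the users can resume from their current decisions after any change of tasks or channel gains.

\subsubsection{Multiple Channel Case}

In the game of \cite{cjlf} there are $M$ identical channels and $a_n\in\{0,1,\dots,M\}$. Let $X_c$ be the total weight on channel $c$, and let $\lambda=\min_cX_c$. A user $n$ on channel $c$ has interference $\mu_n=X_c-w_n$, and its cost is as in Section \ref{sec:model}. We call an offloading user \emph{displaced} if $\mu_n>\lambda$. In each slot we apply the first possible step of the following rule.
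\begin{enumerate}
\item A displaced user of largest weight switches to a least loaded channel.
\item Among the local users with $\lambda<L_n$, one with the largest $U_n$ joins a least loaded channel.
\item The process stops.
\end{enumerate}
When the base-station broadcasts the loads, as in \cite{cjlf}, timers implement this rule too. Displaced users wait for $\tau^*\varphi(-w_n)/2$, and users who can join wait as in (\ref{eq:timer}).

\begin{thm}\label{thm:multi}
For any number of identical channels, arbitrary positive weights and arbitrary real thresholds, the rule above leads from $\boldsymbol{0}$ to a Nash equilibrium within $N(N+1)/2$ steps. Every step is a strictly improving best response.
\end{thm}

The proof is in Section \ref{pf:multi}.

\subsection{Performance Analysis}

The price of anarchy bounds of \cite{chen,cjlf} concern all Nash equilibria, so they cover the outcomes of our mechanisms. We now ask whether priorities are needed for fast convergence.

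\begin{defn}
A contention scheme is \emph{$\rho$-fair} if, in every slot in which an update is possible, it selects one user who can update, and, conditionally on the past, the winning probabilities of any two such users differ by a factor of at most $\rho$.
\end{defn}

The uniform random backoff of \cite{chen} is $1$-fair.

\begin{thm}\label{thm:lower}
For every integer $\rho\geq1$ there is $c_\rho>0$ with the following property. For every sufficiently large $N$ there is a single-channel game with $N$ users in which every $\rho$-fair scheme, started from $\boldsymbol{1}$, makes at least $2^{c_\rho N}$ updates with probability $1-O_\rho(\log^2N/N)$. The weights and thresholds are positive integers of $O(N\log N)$ bits, and no user is ever indifferent between its two decisions. The same statement holds with $\boldsymbol{0}$ in place of $\boldsymbol{1}$.
\end{thm}

The proof is in Section \ref{pf:lower}. The users form levels of geometrically increasing weight, and the process must climb to the top level before it can stop. A climb is often followed by a fall through many levels, which restores users that can cause further falls. The falls then multiply like a supercritical branching process.

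It follows that the worst-case expected convergence time of the mechanism of \cite{chen} is $2^{\Theta(N)}$. On the same instances, and from the same profile, Algorithm \ref{alg:priority} makes at most $N$ updates. Theorem \ref{thm:lower} is an asymptotic worst-case statement and does not conflict with the simulations in \cite{chen}. Our proof gives only $c_1=10^{-6}$, and it uses exponentially spread weights. By (\ref{eq:old}), exponentially large parameters are unavoidable in such an example with positive integer data.

\section{Conclusion}\label{sec:conc}

We have shown that $2N-2$ updates always suffice, and are sometimes necessary, to reach a Nash equilibrium of the single-channel offloading game with $N\geq2$ users. A decentralized priority contention attains this bound, whereas uniform random contention takes $2^{\Theta(N)}$ expected updates in the worst case. For several identical channels we obtained a quadratic bound from the all-local profile.

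Two questions remain for several channels: whether the quadratic bound can be made linear, and whether a polynomially short improvement path exists from every initial profile.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:threshold}}\label{pf:threshold}

We have $Z_n^c-Z_n^l=A_n/R_n-C_n$, which is strictly increasing in $\mu_n$ on $(-\omega_n,\infty)$. If $C_n>0$, it vanishes at $\mu_n=L_n$. If $C_n\leq0$, it is positive, and $\mu_n\geq0>L_n$. In both cases it has the sign of $\mu_n-L_n$. Now $\mu_n=X$ for a local user and $\mu_n=X-w_n$ for an offloading user, which gives the first two claims.

Given $w_n$ and a target threshold $L$, take $P_n=B_n=\gamma_n^T=1$, $\gamma_n^E=0$, $H_n=w_n$, $F_n^l<F_n^c$ and $\omega_n>\max\{0,-L\}$. As $D_n$ ranges over $(0,\infty)$, so does $C_n$. Hence $L_n$ ranges over $(-\omega_n,\infty)$, which contains $L$. \qed

\subsection{Proof of Lemma \ref{lem:trap}}\label{pf:trap}

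We show that one update preserves all the hypotheses. If $n$ joins, then $L_n>X\geq\alpha$, so condition 1 gives $U_n\leq\beta$. The new load lies in $(X,U_n)\subseteq[\alpha,\beta]$, and $n$ satisfies condition 2 because $L_n\geq\alpha$.

If $n$ leaves, then $U_n<X\leq\beta$, so condition 2 gives $L_n\geq\alpha$. The new load lies in $(L_n,X)\subseteq[\alpha,\beta]$, and $n$ satisfies condition 1 because $U_n\leq\beta$. The conditions on the other users are unaffected. \qed

\subsection{Proof of Lemma \ref{lem:reverse}}\label{pf:reverse}

Let $\mathcal{D}=\{j:L_j>L_i\mbox{ and }U_j>U_i\}$. For $j\in\mathcal{D}$ we have $X(t_1)<L_i<L_j$. If $j$ were local in slot $t_1$, it could join and would have priority over $i$. So all users in $\mathcal{D}$ offload in slot $t_1$.

Suppose that some $j\in\mathcal{D}$ leaves in a slot $t$ with $t_1<t<t_2$. Then $X(t)>U_j>U_i$, so $i$ can also leave. Since $L_i<L_j$, this contradicts the priority rule. Hence all users in $\mathcal{D}$ still offload just after slot $t_2$.

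We apply Lemma \ref{lem:trap} to the profile just after slot $t_2$, with $\alpha=L_i$ and $\beta=X(t_2)>U_i$. Its load is $\beta-w_i\in[\alpha,\beta]$. A local user $n$ is not in $\mathcal{D}$, so $L_n\leq\alpha$ or $U_n\leq U_i<\beta$. An offloading user $n$ with $U_n<\beta$ could have left in slot $t_2$, so the priority rule gives $L_n\geq L_i=\alpha$. Both conditions hold, and the load stays in $[L_i,X(t_2)]$. User $i$ can therefore never join again. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first note a symmetry. Let $\bar w=\sum_nw_n$, and replace
\[
(a_n,L_n,U_n)\quad\mbox{by}\quad(1-a_n,\ \bar w-U_n,\ \bar w-L_n).
\]
The weights are unchanged and the load becomes $\bar w-X$. By Lemma \ref{lem:threshold} and Definition \ref{def:priority}, this exchanges joins with leaves and maps priority paths to priority paths. Lemma \ref{lem:reverse} excludes a third update by a user whose first update is a join. By the symmetry, the same is true when the first update is a leave.

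If nobody updates twice, there are at most $N\leq2N-2$ updates. Otherwise let $t_2$ be the first slot in which some user $i$ makes its second update. We claim that there are a user whose only update is a join and a user whose only update is a leave. The claim is invariant under the symmetry, so we may assume that $i$ joins in a slot $t_1$ and leaves in slot $t_2$. By Lemma \ref{lem:reverse},
\begin{equation}
L_i\leq X(t)\leq X(t_2)\quad\mbox{for all }t>t_2.\label{eq:trapped}
\end{equation}

Let the last join before slot $t_2$ be made by user $j$ in slot $t_3\geq t_1$. Only leaves occur between $t_3$ and $t_2$, so
\[
U_i<X(t_2)\leq X(t_3+1)<U_j.
\]
Thus $j\neq i$ and $t_3>t_1$. By the choice of $t_2$, this join is the only update of $j$ up to slot $t_2$. By (\ref{eq:trapped}), $j$ cannot leave later.

User $j$ was local in slot $t_1$ and has $U_j>U_i$. By the priority rule it could not join then, so
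\[
X(t_3)<L_j\leq X(t_1)<L_i.
\]
Hence a leave occurs between $t_1$ and $t_3$. Let the last one be made by user $k$ in slot $t_4$. Then
\[
L_k<X(t_4+1)\leq X(t_3)<L_i.
\]
So $k\neq i$, and this leave is the only update of $k$ up to slot $t_2$. By (\ref{eq:trapped}), $k$ cannot join later. This proves the claim.

The two users in the claim are distinct, so there are at most $2(N-2)+2=2N-2$ updates. They also have different initial decisions, so nobody updates twice when the initial profile is $\boldsymbol{0}$ or $\boldsymbol{1}$. Finally, a maximal priority path ends at a profile with no priority update, which is a Nash equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:tight}}\label{pf:tight}

Let $\ell=N-2$. Take $\ell$ light users with weight $1$ and threshold $2\ell+1$, and two users $i,j$ with
\[
w_i=\ell+1,\quad L_i=\ell-\tfrac12,\quad w_j=2\ell+2,\quad L_j=\ell+\tfrac12.
\]
Initially only $i$ offloads.

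While $i$ offloads and $j$ is local, every light user has interference at most $2\ell$ and prefers to offload. User $j$ has interference at least $\ell+1$ and cannot join. User $i$ can leave only when all $\ell$ light users offload. The path therefore begins with $\ell$ joins by light users, followed by the leave of $i$.

The load is now $\ell$, and the only possible update is the join of $j$. While $j$ offloads, every other user has interference at least $2\ell+2$ and prefers local computing. The interference of $j$ then stays at most $\ell<L_j$. So the light users leave one by one and the path ends. Its length is $2\ell+2=2N-2$. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{pf:multi}

A join only increases a load, and a switch by user $n$ leaves its old channel with load $\mu_n>\lambda$. Hence $\lambda$ never decreases. No step returns a user to local computing, so the set of local users with $\lambda<L_n$ only shrinks. It follows that users join in nonincreasing order of $U_n$. Call a join together with the switches that directly follow it a \emph{round}. Nobody is displaced just before a round.

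We bound the length of a round by the argument of \cite{evendar}. Suppose that user $i$ moves to a channel of minimum load $\lambda$. It is not displaced afterwards. A user $n$ who becomes displaced by this step must be on the new channel of $i$, with $\lambda+w_i-w_n>\lambda$, that is, $w_n<w_i$. A user who was already displaced has weight at most $w_i$ by the rule. So the weights of the movers are nonincreasing within a round. A user who has moved can become displaced only through a strictly heavier mover, and hence does not move again in that round. The $k$th round involves $k$ offloading users and has at most $k$ steps. The total is at most $N(N+1)/2$.

Next we show that every offloading user $n$ always has $\mu_n<L_n$, or equivalently $X_{a_n}<U_n$. Consider the round opened by user $j$. Call a channel \emph{touched} once it has received a user in this round. Every displaced user is on a touched channel, and untouched channels are unchanged. We claim that every touched channel has load less than $U_j$. The join produces the load $\lambda+w_j<U_j$. A switch of user $i$ from a touched channel $c$ lowers $X_c$, and gives the new channel the load
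\[
\lambda+w_i<\mu_i+w_i=X_c<U_j.
\]
This proves the claim. Every offloading user has $U_n\geq U_j$, so $X_{a_n}<U_n$ follows by induction over the rounds.

A switching user therefore has $\lambda<\mu_n<L_n$, and a joining user has $\lambda<L_n$. In both cases a least loaded channel is a strictly improving best response. When the process stops, offloading users have $\mu_n\leq\lambda$ and $\mu_n<L_n$, and local users have $L_n\leq\lambda$. This is a Nash equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\subsubsection{The Instance}

Set $r=30\rho^2$, $m=10^4\rho^3$, and
\[
K=\left\lfloor\frac{N}{2(m+2)}\right\rfloor,\qquad s=\lceil3\rho r^2\ln N\rceil.
\]
Let $N$ be large enough that $K\geq s+r+2$. We divide the users into levels $1,\dots,K$, where level $k$ has $m_k+2$ users. First take $m_k=m$ for all $k$, which uses at most $N/2$ users. Then distribute the other users as evenly as possible among the top $s$ levels. Thus $m_k\geq m$ for all $k$, and $m_k\geq N/(2s)$ for $k>K-s$. In each level one user is \emph{special} and the others are \emph{ordinary}.

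Let $q_k=2(4N)^k$ for $0\leq k\leq K$. All users of level $k$ have weight $q_k$. Choose alternating signs $\sigma_0,\dots,\sigma_K$, with $\sigma_K=-1$ if the initial profile is $\boldsymbol{1}$, and $\sigma_K=1$ if it is $\boldsymbol{0}$. A user of level $k$ is \emph{raised} if it offloads and $\sigma_k=1$, or if it is local and $\sigma_k=-1$. Otherwise it is \emph{lowered}. Define
\[
d_k=\#\{\mbox{raised users of level }k\}-m_k\in[-m_k,2].
\]
Level $k$ has $m_k+d_k$ raised users and $2-d_k$ lowered users. We also fix $d_0=1$; there are no users at level $0$. Initially $d_K=-m_K$.

Level $k$ contributes $(m_k+d_k)q_k$ to the load if $\sigma_k=1$, and $(2-d_k)q_k$ otherwise. Hence
\[
X=X_0+Y,\qquad Y=\sum_{k=0}^K\sigma_kd_kq_k,
\]
for an integer constant $X_0\geq2q_K-q_0>q_K$. Since $\sum_j|d_j|\leq N$, we have
\begin{equation}
\Big|\sum_{j<k}\sigma_jd_jq_j\Big|\leq\frac{q_k}{4}\qquad(0\leq k\leq K).\label{eq:tail}
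\end{equation}

For a user of level $k$, let $\delta=q_k/2$ if it is special and $\delta=q_{k-1}/2$ if it is ordinary. Give it the threshold $X_0-\delta$ if $\sigma_k=1$, and $X_0+\delta-q_k$ if $\sigma_k=-1$. The weights and thresholds are positive integers of $O(N\log N)$ bits. By Lemma \ref{lem:threshold}, for either sign,
\begin{equation}
\begin{aligned}
\mbox{a lowered user can update}&\iff\sigma_kY<-\delta,\\
\mbox{a raised user can update}&\iff\sigma_kY>q_k-\delta.
\end{aligned}\label{eq:can}
\end{equation}

\subsubsection{The Possible Updates}

The \emph{height} $h$ of a profile is the largest $k\geq0$ with $d_k\neq0$.

\begin{lem}\label{lem:rules}
The users of level $k\geq1$ who can update are exactly the following.
\begin{itemize}
\item[(a)] If $k<h$: the raised users when $\sigma_k\sigma_hd_h>0$, and the lowered users when $\sigma_k\sigma_hd_h<0$.
\item[(b)] If $k=h$ and $d_h\leq-1$: the lowered users.
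\item[(c)] If $k=h$ and $d_h\geq1$: the raised users, except that ordinary users cannot update when $d_h=1$ and $d_{h-1}\geq1$.
\item[(d)] If $k>h$: the lowered ordinary users when $k=h+1$ and $d_h\geq1$, and nobody otherwise.
\end{itemize}
No user is ever indifferent.
\end{lem}

\begin{proof}
By (\ref{eq:tail}), $\sigma_hY$ is within $q_h/4$ of $d_hq_h$. We compare with (\ref{eq:can}), using $0<\delta\leq q_k/2$.

In case (a), $Y$ has the sign of $\sigma_hd_h$ and $|Y|\geq3q_h/4>q_k$. In case (b), $\sigma_hY\leq-3q_h/4<-\delta$.

In case (c), $\sigma_hY\geq3q_h/4$. So no lowered user can update, and the special user can if it is raised. If $d_h=2$, then $\sigma_hY>q_h$ and all raised users can update. If $d_h=1$, then $\sigma_hY$ is within $q_{h-1}/4$ of $q_h-d_{h-1}q_{h-1}$. It is therefore greater than $q_h-q_{h-1}/2$ when $d_{h-1}\leq0$, and smaller when $d_{h-1}\geq1$.

In case (d), $|Y|\leq q_{h+1}/4\leq q_k/4$, which excludes raised users and the special user. If $k\geq h+2$, then $|Y|\leq q_{k-1}/4$, which excludes everybody. If $k=h+1$, then $\sigma_kY$ is within $q_h/4$ of $-d_hq_h$. It is smaller than $-q_h/2$ when $d_h\geq1$, and greater when $d_h\leq-1$.

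All these comparisons are strict, so nobody is indifferent.
\end{proof}

An \emph{arrival at level $k$} is an update that increases the height to $k$. A level is \emph{charged} if its special user is raised, and an arrival is charged if its level is. A level above $h$ has exactly two lowered users, at least one of them ordinary. Lemma \ref{lem:rules} thus has two consequences.
\begin{itemize}
\item[(F1)] While $h<k$, the only possible update in levels $k,\dots,K$ is an arrival at level $k$. It is made by an ordinary user, and it results in $d_k=1$ and $d_{k-1}\geq1$.
\item[(F2)] No profile with $h<K$ is a Nash equilibrium.
\end{itemize}

\subsubsection{Descents and Falls}

Fix a $\rho$-fair scheme. Every run ends in a Nash equilibrium after fewer than $2^N$ updates. The estimates below hold conditionally on any history that leads to the stated situation.

\begin{lem}\label{lem:race}
Declare some updates good and some others bad. Suppose that, until the first good or bad update, in every slot at least $u\geq1$ users can make a good update and at most $v$ users can make a bad one. Then one of the two kinds occurs, and a bad update comes first with probability at most $\rho v/(u+\rho v)\leq\rho v/u$.
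\end{lem}

\begin{proof}
The run is finite and cannot stop while a good update is possible. In each slot, the conditional probability of a bad update is at most $\rho v/u$ times that of a good one. Summing over the slots shows that the probability $p$ in question satisfies $p\leq(\rho v/u)(1-p)$.
\end{proof}

Call a profile \emph{$k$-descending} if $h=k$ and $d_k\leq-1$. The initial profile is $K$-descending. From a $k$-descending profile, by parts (b) and (d) of Lemma \ref{lem:rules}, $d_k$ increases to $0$ with no update above level $k$. We call this stretch of the run a \emph{$k$-descent}. It contains no arrival and ends with $h<k$.

\begin{lem}\label{lem:descent}
Let $k\geq2$. A $k$-descent ends with level $k$ charged with probability at least $1/(3\rho)$. It ends in a $(k-1)$-descending profile with probability at least $1-9\rho/m_{k-1}$.
\end{lem}

\begin{proof}
Condition on the history up to the first profile of the descent with $d_k=-1$. Exactly three users of level $k$ are lowered, and the descent ends when one of them updates. If the special user is not among them, the level is charged and stays so. Otherwise the special user is the one who updates with probability at least $1/(1+2\rho)\geq1/(3\rho)$, by Lemma \ref{lem:race}.

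By Lemma \ref{lem:rules}(a), the users of level $k-1$ who can update during the descent are the raised ones. So $d_{k-1}$ does not increase, and at least $m_{k-1}$ users can decrease it as long as $d_{k-1}\geq0$. Since $d_{k-1}\leq2$, at most three such updates make it negative. Apply Lemma \ref{lem:race} at most three times, with $u=m_{k-1}$ and $v=3$. The descent ends with $d_{k-1}\geq0$ with probability at most $9\rho/m_{k-1}$.
\end{proof}

\begin{lem}\label{lem:fall}
After a charged arrival at level $k\geq3$, the run reaches a $(k-2)$-descending profile with no further arrival with probability at least $1/(3\rho)-19\rho/m$.
\end{lem}

\begin{proof}
By (F1) we start with $d_k=1$ and $d_{k-1}\geq1$. The first stage lasts until the next update in a level $\geq k$. During it, $d_{k-1}$ can only increase and $d_{k-2}$ can only decrease, by Lemma \ref{lem:rules}(a). By parts (c) and (d), the users who can end the stage are the special user of level $k$ and at most two users of level $k+1$. The special user does so with probability at least $1/(3\rho)$.

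As long as $d_{k-2}\geq0$ in this stage, at least $m$ users can decrease it. At most three applications of Lemma \ref{lem:race}, with $u=m$ and $v=3$, show that the stage ends with $d_{k-2}\geq0$ with probability at most $9\rho/m$. So with probability at least $1/(3\rho)-9\rho/m$ it ends with
\begin{equation}
h=k-1,\qquad d_{k-1}\in\{1,2\},\qquad d_{k-2}\leq-1.\label{eq:stage}
\end{equation}

While (\ref{eq:stage}) holds, all raised users of level $k-1$ can update, by part (c), and there are more than $m$ of them. Call their updates good. Call an update bad if it is in level $k$, or if it changes $d_{k-2}$ from $-1$ to $0$. At most $2+3=5$ users can make a bad update, and updates that are neither good nor bad preserve (\ref{eq:stage}). If no bad update intervenes, at most two good updates give $d_{k-1}=0$, and the profile is then $(k-2)$-descending. By Lemma \ref{lem:race}, this fails with probability at most $10\rho/m$.
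\end{proof}

\subsubsection{The Branching Argument}

The arrivals cut the sequence of profiles into \emph{phases}. The height is nonincreasing within a phase. A phase \emph{prepares} level $j$ if its first profile has $h\geq j$, while its last profile has $h<j$ and level $j$ charged.

If a phase prepares level $j$, then by (F1) and (F2) there is a later arrival at level $j$, and the first such arrival is charged. We call it a \emph{child} of the phase. An arrival at level $j$ is a child of at most one phase, namely the phase containing the last earlier profile with $h\geq j$. Note also that a phase prepares level $j$ whenever it contains a $j$-descent that ends with level $j$ charged. Indeed, by (F1) that level does not change in the rest of the phase.

Consider the phase opened by a charged arrival at level $k\geq r+3$. Let $\xi\in[0,r]$ be the number of levels $j$ with $k-1-r\leq j\leq k-2$ that it prepares. By Lemmas \ref{lem:descent} and \ref{lem:fall}, for each such $j$ the phase reaches a $j$-descending profile with probability at least $(1/(3\rho)-19\rho/m)(1-9\rho r/m)$. Given this, the descent ends with level $j$ charged with probability at least $1/(3\rho)$. Hence, conditionally on the history up to the arrival,
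\begin{align}
\mathbb{E}[\xi]&\geq\frac{r}{3\rho}\left(\frac1{3\rho}-\frac{19\rho}{m}\right)\left(1-\frac{9\rho r}{m}\right)\nonumber\\
&\geq10\left(\tfrac13-0.0019\right)(1-0.027)>3.\label{eq:mean}
\end{align}

We now define generations of charged arrivals. Generation $0$ consists of the children of the initial phase at levels $K-s+1,\dots,K$. For each arrival of generation $g$, at level $k$ say, the children at levels $k-1-r,\dots,k-2$ of the phase that it opens belong to generation $g+1$. Whether an arrival belongs to a generation is determined by the history up to that arrival. Let $Q_g$ be the size of generation $g$, and let
\[
G=\left\lfloor\frac{K-s-1}{r+1}\right\rfloor.
\]
For $g<G$, every arrival of generation $g$ has level at least $K-s+1-g(r+1)\geq r+3$, so (\ref{eq:mean}) applies to it.

We use the Azuma--Hoeffding inequality \cite{hoeffding,azuma} in the following form. If $\xi_1,\dots,\xi_z\in[0,b]$ are adapted to a filtration $(\mathcal{F}_i)$ and $\mathbb{E}[\xi_i\mid\mathcal{F}_{i-1}]\geq\theta$, then for $\varepsilon>0$,
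\begin{equation}
\Pr\Big(\sum_{i=1}^z\xi_i\leq(\theta-\varepsilon)z\Big)\leq e^{-2\varepsilon^2z/b^2}.\label{eq:azuma}
\end{equation}
Put $z_g=2^g\lceil s/(6\rho)\rceil$, so that $z_g\geq2^{g-1}r^2\ln N$.

\emph{Generation $0$ is large.} By Lemma \ref{lem:descent}, the run begins with an unbroken chain of descents at levels $K,K-1,\dots,K-s+1$, except with probability at most $s\cdot9\rho\cdot2s/N$. For $1\leq i\leq s$, let $\eta_i=0$ if the $i$th descent of this chain takes place and ends with its level uncharged, and let $\eta_i=1$ otherwise. Given the history through the preceding descents, $\eta_i$ has mean at least $1/(3\rho)$. By (\ref{eq:azuma}), $\sum_i\eta_i\leq s/(6\rho)$ has probability at most $e^{-s/(18\rho^2)}\leq1/N$. If the chain is unbroken, then $Q_0\geq\sum_i\eta_i$. Therefore
\begin{equation}
\Pr(Q_0<z_0)\leq\frac{18\rho s^2+1}{N}.\label{eq:gen0}
\end{equation}

\emph{Each generation doubles.} Fix $g<G$. For $1\leq i\leq z_g$, let $\xi_i$ be the value of $\xi$ for the $i$th arrival of generation $g$ in order of time, and let $\xi_i=3$ if there is no such arrival. Let $\mathcal{F}_{i-1}$ be the history up to and including that arrival, or the whole run if there is none. The value of $\xi$ is known by the next arrival or the end of the run, so $\xi_i$ is $\mathcal{F}_i$-measurable. By (\ref{eq:mean}), $\mathbb{E}[\xi_i\mid\mathcal{F}_{i-1}]\geq3$.

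If $Q_g\geq z_g$, then $Q_{g+1}\geq\sum_{i\leq z_g}\xi_i$, because distinct phases have distinct children. Applying (\ref{eq:azuma}) with $b=r$, $\theta=3$ and $\varepsilon=1$ gives
\begin{equation}
\Pr(Q_g\geq z_g,\ Q_{g+1}<z_{g+1})\leq e^{-2z_g/r^2}\leq N^{-2^g}.\label{eq:step}
\end{equation}

Adding (\ref{eq:gen0}) and (\ref{eq:step}) for all $g<G$, we obtain $Q_G\geq z_G\geq2^G$ with probability at least
\[
1-\frac{18\rho s^2+3}{N}=1-O_\rho\left(\frac{\log^2N}{N}\right).
\]
Every arrival is an update. For large $N$ we have $G\geq c_\rho N$ with $c_\rho=1/(3(m+2)(r+1))$, which exceeds $10^{-6}$ when $\rho=1$. \qed

\end{document}
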